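# The Price of Irrevocability in Random Graph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alignment of two independent Erdős–Rényi graphs with edge density $\sqrt{\log n/n}\ll p\ll1$. Du, Gong and Huang showed that online algorithms cannot exceed a fraction $\sqrt{8/9}$ of the optimal centered overlap. We determine the exact fraction for computationally unbounded online algorithms that may keep $\tau n$ vertices waiting and revise $rn$ decisions, for all fixed $\tau,r\in[0,1]$. It is an explicit Riemann sum for $\int_0^1\sqrt{2x}\,dx$, which becomes $\sqrt{8/9}+(1-\sqrt{8/9})r^{3/2}$ at $\tau=0$. In particular, a sliding lookahead window is no better than batching. We also show that if the alignment must be competitive at all times, and at most $\eta n$ assignments may be made per arrival, then the best ratio with full knowledge of the future is $\sqrt{8/9}+\Theta(\eta)$.

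## 1 Introduction and main results

To align two graphs is to identify their vertices so that many edges coincide. Let $G,\mathsf G\sim\mathbf G(n,p)$ be independent graphs on $[n]$, with adjacency matrices $(G_{ij})$ and $(\mathsf G_{ab})$. A *matching* is a partial injection from $[n]$ to $[n]$, viewed as a set $S\subset[n]^2$ of *entries* $(i,a)$ with row $i$ and column $a$. Its centered overlap is
$$\widetilde{\mathrm O}(S)=\sum_{\{(i,a),(j,b)\}\in\binom S2}\big(G_{ij}\mathsf G_{ab}-p^2\big).$$
Throughout, $p$ is in the **dense regime** $\sqrt{\log n/n}\ll p\ll1$, and
$$D=\sqrt{n^3p^2\log n},\qquad N=n\log n,\qquad \beta_c=\int_0^1\sqrt{2x}\,dx=\sqrt{8/9}.$$

Du, Gong and Huang [DGH] proved that the maximum of $\widetilde{\mathrm O}$ over permutations is $(1+o(1))D$ with high probability. They also studied online algorithms, which know $\mathsf G$, receive the vertices of $G$ in order, and match each one immediately and permanently. Such algorithms cannot exceed $(\beta_c+o(1))D$, and a greedy algorithm attains this value when $p\le(\log n)^{-4}$.

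We ask how much of the gap between $\beta_c$ and $1$ is recovered when decisions may be delayed or withdrawn. Write $G[t]$ for the subgraph induced on $[t]$.

**Definition (Sequential algorithms).** A *sequential algorithm* knows $\mathsf G$ and an independent random seed. At time $t=0,\dots,n$ it has seen $G[t]$ and holds a matching $\pi_t$ with domain contained in $[t]$. After time $n$ it outputs a permutation $\pi$. Its running time is unrestricted.

A vertex $i\le t$ is *pending* at time $t$ if $\pi_t(i)$ is undefined. A vertex $i$ is *revised* if, for some $t$, $\pi_t(i)$ is defined and differs from $\pi(i)$. The algorithm is *$(\tau,r)$-online* if at most $\tau n$ vertices are pending at any time and at most $rn$ vertices are revised.

The algorithms of [DGH] are the $(0,0)$-online ones. An algorithm that looks $\tau n$ vertices ahead is $(\tau,0)$-online, and so is one that manages a buffer of size $\tau n$ in any adaptive way.

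For $0\le a\le b$, and for a nondecreasing sequence $(s_k)$, put
$$g(a,b)=(b-a)\sqrt{a+b},\qquad V(s_0,s_1,\dots)=\sum_{k\ge1}g(s_{k-1},s_k).$$
Thus $V$ is the midpoint Riemann sum of $\sqrt{2x}$. By concavity,
$$g(a,b)\ge\beta_c(b^{3/2}-a^{3/2}).\tag{1.1}$$
For $\tau>0$ and $r\in[0,1]$ define
$$\beta(\tau,r)=V\big(0,\ (r+\tau)\wedge1,\ (r+2\tau)\wedge1,\ \dots\big).$$
This is continuous in $\tau$, and we extend it to $\tau=0$ by its limit
$$\beta(0,r)=\beta_c+(1-\beta_c)r^{3/2}.$$
Our first result identifies this function as the threshold.

**Theorem 1.1.** *Fix $\tau,r\in[0,1]$ and $\varepsilon>0$, and let $p$ be in the dense regime.*

*(i) Some $(\tau,r)$-online algorithm achieves $\widetilde{\mathrm O}(\pi)\ge(\beta(\tau,r)-\varepsilon)D$ with probability $1-o(1)$.*

*(ii) There is $c>0$ such that, for large $n$, every $(\tau,r)$-online algorithm satisfies*
$$\mathbb P\big[\widetilde{\mathrm O}(\pi)\ge(\beta(\tau,r)+\varepsilon)D\big]\le e^{-cn\log n}.$$

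**Remark 1.1.** (i) The theorem interpolates between the two thresholds of [DGH], since $\beta(0,0)=\beta_c$ and $\beta(\tau,r)=1$ for $\tau+r\ge1$. Seeing half of the vertices in advance gives only $\beta(\frac12,0)=(1+\sqrt3)/\sqrt8\approx0.966$. Without lookahead, reaching a ratio $\beta\in(\beta_c,1]$ requires revising a fraction $\big(\frac{\beta-\beta_c}{1-\beta_c}\big)^{2/3}$ of the vertices.

(ii) For $\tau>0$ the optimal algorithm works in disjoint batches and spends all its revisions on the first batch. Re-optimizing over a sliding window, or saving revisions until the whole input is known, gains nothing to leading order.

(iii) Batches are solved by exhaustive search, so the algorithm takes exponential time when $\tau+r>0$. For $\tau=r=0$ it is the plain greedy algorithm. Part (i) therefore removes the condition $p\le(\log n)^{-4}$ from [DGH, Theorem 1.4(i)], as anticipated there.

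Part (ii) comes from an inequality that involves no budget at all. Fix $m$ and let $t_k=\lfloor kn/m\rfloor$. A *schedule* for a run of a sequential algorithm is a chain $\emptyset=P_0\subset\dots\subset P_m=[n]$ with
$$\{i:\pi_{t_k}(i)=\pi(i)\}\subset P_k\subset[t_k]\qquad\text{for all }k.$$
Write $V(P)=V(|P_0|/n,\dots,|P_m|/n)$.

**Theorem 1.2.** *Fix $m\ge1$ and $\varepsilon>0$, and let $p$ be in the dense regime. There is $c>0$ such that, for large $n$ and every sequential algorithm, with probability at least $1-e^{-cn\log n}$ the run has a schedule $P$ with $\widetilde{\mathrm O}(\pi)\le(V(P)+\varepsilon)D$.*

Finally, we remove both the limit on total revisions and the uncertainty about the future. In exchange, we require a good alignment at all times. Consider matchings $\pi_0,\dots,\pi_n$, where $\pi_t$ has domain $[t]$ and may depend on all of $G$ and $\mathsf G$. Call the sequence *$\eta$-consistent* if $|\pi_t\setminus\pi_{t-1}|\le\eta n$ for all $t$. Call it *$(\beta,\Delta)$-competitive* if
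$$\widetilde{\mathrm O}(\pi_t)\ge\big(\beta(t/n)^{3/2}-\Delta\big)D\qquad\text{for all }t.$$
Here $(t/n)^{3/2}D$ is the asymptotic optimum at time $t$. Such a sequence can make order $n^2$ revisions in total.

**Theorem 1.3.** *Fix $\eta\in(0,1]$, and let $p$ be in the dense regime.*

*(i) For every $\Delta>0$, with probability $1-o(1)$ there is an $\eta$-consistent sequence that is $\big(\sqrt{8/(9-\eta)},\Delta\big)$-competitive.*

*(ii) If $\beta>\beta_c+\eta/2$, there are $\Delta,c>0$ such that, for large $n$, with probability at least $1-e^{-cn\log n}$ no $\eta$-consistent sequence is $(\beta,\Delta)$-competitive.*

**Remark 1.2.** The best ratio thus lies between $\beta_c+\eta/20$ and $\beta_c+\eta/2$; we do not determine the constant. In particular, with $o(n)$ revisions per arrival, foresight and unlimited computation do not improve the ratio $\beta_c$. Our results leave open whether an offline polynomial-time algorithm can exceed $\beta_c$.

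### 1.1 Backgrounds and related works

**Online algorithms for random optimization.** The closest work is [DGH]. Its lower bound combines the branching overlap-gap property of Huang and Sellke [HS] with a resampling argument from [GKPX]. The same constant $\sqrt{8/9}$ is achieved for the largest average submatrix problem [GL], and Bhamidi, Gamarnik and Gong [BGG] proved it optimal among online algorithms there. Gamarnik, Rácz and Schoenbach [GRS] obtained a sharp online threshold for common induced subgraphs. For independent sets, Gamarnik, Kızıldağ and Warnke [GKW] proved a sharp online threshold and showed that a limited number of lookahead queries can surpass it. Theorem 1.1 gives the entire trade-off for vertex lookahead in alignment. To our knowledge, only $\tau=r=0$ and the offline case were known.

**Recourse and foresight.** Trade-offs between solution quality and changes per arrival have been studied for worst-case submodular maximization [DFL+], recently also with full foresight [BDF+]. Theorem 1.3 treats the corresponding question for a random landscape. Like the ladder argument of Wein [W], its proof must extract an obstruction from a single path of solutions.

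### 1.2 Proof overview

Section 2 gives first and second moment estimates for weighted overlaps. As in [F, DGH], a weak second moment bound is amplified by concentration. Section 3 deduces the positive results.

The hardness arguments of [DGH, BGG] run an algorithm on several inputs that share a prefix. The outputs then agree on that prefix, and all remaining edges are independent. In our setting the outputs may agree on an arbitrary part of the prefix, and later decisions can exploit edges that the inputs share. In Section 4.1 we therefore order the output entries by the time at which they become *predictable*. Predictable entries lie in a short common list, while the other entries in the prefix are nearly disjoint across inputs. This produces a star-shaped forbidden structure in the spirit of [RV].

With foresight there is nothing to resample. Section 4.2 instead uses an approximately submodular potential, entropy minus large-deviation cost, analogous to the threshold weightings of [LRR]. We carry a bottleneck bound along the path by an uncrossing step borrowed from graph searching [BS].

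## 2 The informational estimates

Write $\mu(W)=|W|/n$ for $W\subset[n]^2$. The standard inequalities (T1)–(T4) used below are stated in Appendix A.

### 2.1 Informational negative results

We use a variant of the admissibility condition of [DGH].

**Definition.** The graph $\mathsf G$ is *admissible* if the following hold.

- (A1) For all $B\subset[n]$, the number $e(B)$ of edges inside $B$ satisfies $\big|e(B)-p\binom{|B|}2\big|\le3\sqrt{n^3p\log n}$.
- (A2) For all permutations $\sigma,\sigma'$, at most $15n^2p^2$ ordered pairs $(a,b)$ satisfy $(\sigma a,\sigma'b)\ne(a,b)$ and $\mathsf G_{ab}=\mathsf G_{\sigma a,\sigma'b}=1$.

**Lemma 2.1.** *For large $n$, $\mathsf G$ is admissible with probability at least $1-e^{-N}$.*

The proof is in Appendix B. From now on we fix an admissible $\mathsf G$, and all estimates are uniform in this choice. Set
$$H(S)=\frac1D\sum_{\{(i,a),(j,b)\}\in\binom S2}(G_{ij}-p)\mathsf G_{ab}.$$
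By (A1), $|H(S)-\widetilde{\mathrm O}(S)/D|\le3\sqrt p=o(1)$ for all $S$, so we may work with $H$.

A *test of order $M$* is a function $f$ on unordered pairs of entries with distinct rows and distinct columns, of the following form. There are disjoint, possibly empty matchings $C_1,\dots,C_M$, called *cells*. The value of $f$ on a pair lies in $[0,M]$ and depends only on the cells containing its two entries. It is zero if either entry lies in no cell. Summing over pairs $\{(i,a),(j,b)\}$, put
$$\ell(f)=\frac1D\sum f\cdot(G_{ij}-p)\mathsf G_{ab},\qquad Q(f)=\frac1{2n^2}\sum f^2,\qquad\Lambda(f)=\ell(f)-Q(f).$$
The basic example is $f=\lambda\mathbf 1_{\binom S2\setminus\binom A2}$, for matchings $A\subset S$ with $\mu(A)=a$ and $\mu(S)=s$. It satisfies
$$\ell(f)=\lambda\big(H(S)-H(A)\big),\qquad Q(f)\le\lambda^2(s^2-a^2)/4.\tag{2.1}$$

**Lemma 2.2.** *For fixed $M$, uniformly over tests of order $M$,*
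$$\mathbb E\,e^{\pm N\ell(f)}\le e^{N(Q(f)+o(1))}.$$

*Proof.* Write $D\ell(f)=\sum_{i<j}c_{ij}(G_{ij}-p)$, where $0\le c_{ij}\le M^3$, and expand $\sum c_{ij}^2$.

The diagonal terms give $\sum f^2\mathsf G_{ab}$. For the column sets $B,B'$ of two cells, (A1) gives
$$\sum_{a\in B,\,b\in B'}\mathsf G_{ab}=e(B\cup B')+e(B\cap B')-e(B\setminus B')-e(B'\setminus B)=p|B||B'|+o(n^2p).$$
Only $O(n)$ pairs of entries in the cells share a row or column. Hence the diagonal terms total $p\sum f^2+o(n^2p)$.

An off-diagonal term involves distinct pairs $\{(i,a),(j,b)\}$ and $\{(i,a'),(j,b')\}$. Once the four cells are fixed, $(a,b)$ determines $(i,j)$, and $(a',b')=(\sigma a,\sigma'b)$ for fixed permutations $\sigma,\sigma'$. By (A2) these terms total $O(n^2p^2)=o(n^2p)$.

Now apply (T2) with $\theta=\pm N/D=o(1)$, noting that $p^2\theta^2=N/n^2$. ∎

We will use the bound
$$\#\{M\text{-tuples of matchings whose union has }w\text{ entries}\}\le(M+1)^{Mn}n^w.\tag{2.2}$$
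To see it, specify in each row which matchings are defined and which coincide, and then choose the $w$ columns.

**Proposition 2.3.** *Fix $M$ and $\zeta,\iota>0$. For large $n$ the following hold.*

*(i) With probability at least $1-e^{-\zeta N/2}$, every test of order $M$ satisfies $\Lambda(f)\le\mu(C_1\cup\dots\cup C_M)+\zeta$.*

*(ii) With probability at least $1-e^{-N}$, all matchings $A\subset S$ with $\mu(S\setminus A)\le\iota$ satisfy $|H(S)-H(A)|\le3\sqrt\iota$.*

*Proof.* (i) Rounding values to multiples of $n^{-3}$ changes $\Lambda$ by $o(1)$, and leaves polynomially many tests on given cells. If the cells contain $w$ entries, Lemma 2.2 bounds the probability that a fixed test has $\Lambda(f)\ge w/n+3\zeta/4$ by $n^{-w}e^{-(3\zeta/4-o(1))N}$. Sum using (2.2).

(ii) Use (2.1) with $\lambda=3/\sqrt\iota$, so that $Q(f)\le9/2$. A fixed pair fails with probability at most $e^{-(9/2-o(1))N}$, and there are at most $e^{N+O(n)}$ pairs. ∎

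### 2.2 Informational positive results

Fix $0\le a_0<\dots<a_m\le1$ and integers $n_k=a_kn+O(1)$ in $[0,n]$. Given a permutation of $[n_0]$, let $\Sigma$ be the set of its extensions to $[n_m]$ that preserve each block $(n_{k-1},n_k]$. Put
$$v_k=a_k^2-a_{k-1}^2,\qquad Z_k(\sigma)=H(\sigma|_{[n_k]})-H(\sigma|_{[n_{k-1}]}).$$
The variables $Z_k(\sigma)$ do not involve $G[n_0]$.

**Proposition 2.4.** *Fix $\lambda_1\ge\dots\ge\lambda_m>0$ such that*
$$\sum_{j\le k}\lambda_j^2v_j/4\le a_k-a_0\qquad(1\le k\le m).\tag{2.3}$$
*For every $\varepsilon>0$, with probability $1-o(1)$ some $\sigma\in\Sigma$ satisfies $Z_k(\sigma)\ge\lambda_kv_k/2-\varepsilon$ for all $k$.*

For a single block, the choice $\lambda_1=2/\sqrt{a_0+a_1}$ gives the increment $g(a_0,a_1)-\varepsilon$.

*Proof.* Let *layer $k$* consist of the pairs $i<j$ with $j$ in block $k$. Every $\sigma\in\Sigma$ preserves each layer. For $T\subset(n_0,n_m]$, let $f_{\sigma,T}$ equal $\lambda_k$ on pairs of entries of $\sigma|_{[n_0]\cup T}$ whose rows lie in layer $k$, and zero elsewhere. The number $Q_T=Q(f_{\sigma,T})$ does not depend on $\sigma$. For $T=(n_0,n_m]$ write simply $f_\sigma$ and $Q$. We first note that
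$$Q_T\le|T|/n+o(1).\tag{2.4}$$
Indeed, the $\lambda_k$ are nonincreasing, so an initial segment maximizes $Q_T$ among sets of a given size. Along initial segments, $Q_T-|T|/n$ is convex within each block, and (2.3) bounds it at the ends of the blocks.

Put $z_k=\lambda_kv_k/2$ and $C=3\sum_k\lambda_k$, and fix $\delta>0$ with $C\delta<\varepsilon^2/8$. Call $\sigma$ *good* if
$$Z_k(\sigma)\in[z_k,z_k+\delta]\ \text{ for all }k,\qquad \ell(f_{\sigma,T})\le2Q_T+C\delta\ \text{ for all }T.$$
Let $X$ count the good $\sigma$.

*First moment.* By (A1), $\mathsf G$ has $e_k=(1+o(1))pv_kn^2/2$ edges in layer $k$. The variables $DZ_k(\sigma)+pe_k$ are independent with laws $\mathbf B(e_k,p)$. By (T3), the first condition has probability
$$\exp\Big(-N\sum_k z_k^2/v_k+o(N)\Big)=e^{-N(Q+o(1))}.$$
Condition on such values of the $Z_k$. Let $e_{k,T}$ count the edges of $\mathsf G$ in layer $k$ inside $\sigma([n_0]\cup T)$. The number of these matched to edges of $G$ is hypergeometric with mean $(pe_k+DZ_k)e_{k,T}/e_k$. By (T1), it exceeds its mean by $\delta D$ with probability $e^{-\Omega(N)}$. Moreover, (A1) gives $\sum_k\lambda_kz_ke_{k,T}/e_k=2Q_T+o(1)$. A union bound over the at most $2^n$ sets $T$ shows that the second condition holds with conditional probability $1-o(1)$. Thus $\mathbb EX=|\Sigma|e^{-N(Q+o(1))}$.

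*Second moment.* Suppose $\sigma,\sigma'$ agree exactly on $[n_0]\cup T$. Then $f=f_\sigma+f_{\sigma'}-f_{\sigma,T}$ is a test of bounded order with $Q(f)=2Q-Q_T$. If both permutations are good, then $\ell(f)\ge2Q(f)-C\delta-o(1)$. By Lemma 2.2, this has probability at most
$$e^{-N(2Q-Q_T-C\delta-o(1))}.$$
There are at most $|\Sigma|^2n^{-|T|}e^{O(n)}$ such pairs. Summing over $T$ and using (2.4) gives $\mathbb EX^2\le(\mathbb EX)^2e^{(C\delta+o(1))N}$. Hence $\mathbb P[X>0]\ge e^{-\varepsilon^2N/8}$ for large $n$.

*Amplification.* Let $\mathcal W$ be the family of sets obtained by choosing $\sigma\in\Sigma$ and then, in each layer $k$, exactly $\lceil pe_k+z_kD\rceil$ pairs that $\sigma$ maps to edges of $\mathsf G$. These sets have size at most $n^2p^2$, and $G$ contains one if $X>0$. Apply (T4) with $y=\varepsilon D$. With probability at least $1-e^{-\varepsilon^2N/8}$, the graph $G$ misses fewer than $\varepsilon D$ pairs of some member of $\mathcal W$. The corresponding $\sigma$ is as required. ∎

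## 3 Algorithmic positive results via block algorithms

### 3.1 Analysis of the greedy algorithm

Given a matching $\pi_i$ with domain $[i]$ and range $U$, the *greedy rule* matches $i+1$ to a column $a\notin U$ that maximizes
$$X_a=\sum_{j\le i}G_{j,i+1}\mathsf G_{\pi_i(j),a}.$$
In this section we also assume that any two vertices of $\mathsf G$ have at most $2np^2$ common neighbors. By (T1) this has probability $1-o(1)$.

**Proposition 3.1.** *Fix $r\in[0,1]$ and put $n_0=\lfloor rn\rfloor$. Start the greedy rule from a matching $\pi_{n_0}$ determined by $G[n_0]$ and $\mathsf G$. For every $\varepsilon>0$, with probability $1-o(1)$,*
$$H(\pi_n)-H(\pi_{n_0})\ge\beta_c(1-r^{3/2})-\varepsilon.$$

*Proof.* Fix a small $\iota>0$ and a step $i\ge n_0$ with $\iota n\le i\le(1-\iota)n$. Condition on $G[i]$, and put $b=ip^2+\sqrt{2ip^2\log n}$.

Call $a\notin U$ *typical* if its number of neighbors in $U$ is within $p^{1/4}\sqrt{n\log n}$ of $ip$. By (A1), the number of edges between $U$ and a disjoint set $B$ is within $9\sqrt{n^3p\log n}$ of $ip|B|$. So at most $18p^{1/4}n=o(n)$ columns are atypical, and at least $\iota n/2$ are typical.

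For typical $a$, the variable $X_a$ is binomial with mean $ip^2+o(\sqrt{np^2\log n})$. Thus $\mathbb P[X_a\ge b]=n^{-1+o(1)}$ by (T3). For distinct typical $a,a'$, the squared coefficients of $X_a+X_{a'}$ sum to $(2+o(1))ip$, because $p\to0$. Hence (T2) gives
$$\mathbb P[X_a+X_{a'}\ge2b]\le n^{-2+o(1)}.$$
By the second moment method, $X=\max_{a\notin U}X_a$ satisfies $\mathbb P[X\ge b]\ge n^{-o(1)}$. This event is certified by $\lceil b\rceil$ edges of $G$, so (T4) gives
$$\mathbb P[X\le b-y]\le n^{o(1)}e^{-y^2/(4\lceil b\rceil)}\qquad(y>0).$$
Integrating, $\mathbb E(b-X)_+=o(\sqrt{np^2\log n})=o(D/n)$, uniformly in $i$ and $G[i]$.

This step increases $\widetilde{\mathrm O}$ by $X-ip^2\ge\sqrt{2ip^2\log n}-(b-X)_+$. By Markov's inequality, the shortfalls sum to $o(D)$ with probability $1-o(1)$. The main terms form a Riemann sum for $D\int\sqrt{2x}\,dx$. The steps with $i<\iota n$ or $i>(1-\iota)n$ change $H$ by $O(\sqrt\iota)$, by Proposition 2.3(ii). Taking $\iota$ small finishes the proof. ∎

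### 3.2 Analysis of the block algorithms

*Proof of Theorem 1.1(i).* Match each $i\le rn$ provisionally to column $i$ on arrival.

If $\tau>0$, put $n_0=0$ and $n_k=\min\{\lfloor rn\rfloor+k\lfloor\tau n\rfloor,n\}$ for $k\ge1$. At time $n_k$, permanently match the block $(n_{k-1},n_k]$ to itself so as to maximize the overlap, given the earlier blocks. This algorithm is $(\tau,r)$-online, and no vertex waits for more than $\tau n$ arrivals. Apply the single-block case of Proposition 2.4 to each block, conditionally on $G[n_{k-1}]$. The increments total at least $\beta(\tau,r)-\varepsilon/2$ with probability $1-o(1)$. A final block of size $O(1)$, caused by rounding, contributes $o(1)$.

If $\tau=0$, replace the provisional matching at time $\lfloor rn\rfloor$ by the best permutation of $[\lfloor rn\rfloor]$, and continue greedily. Propositions 2.4 and 3.1 give at least $r^{3/2}+\beta_c(1-r^{3/2})-\varepsilon/2$. ∎

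*Proof of Theorem 1.3(i).* Let $\beta=\sqrt{8/(9-\eta)}$. Take $a_0=0$ and a partition $\eta=a_1<\dots<a_m=1$ of mesh at most $\iota$. Set
$$\lambda_1=\frac{2\beta}{\sqrt\eta},\qquad\lambda_k=\frac{2\beta}{\beta_c\sqrt{a_{k-1}+a_k}}\quad(k\ge2).$$
These numbers decrease. Condition (2.3) reads $\beta^2\eta+\frac98\beta^2(a_k-\eta)\le a_k$. It holds at $a_k=\eta$ and at $a_k=1$, and hence in between.

By Proposition 2.4 and (1.1), with probability $1-o(1)$ some permutation $\sigma$ satisfies $H(\sigma|_{[n_k]})\ge\beta a_k^{3/2}-\iota$ for all $k$. For $t\ge\lfloor\eta n\rfloor$ put $\pi_t=\sigma|_{[t]}$. For smaller $t$, let $\pi_t$ be the best permutation of $[t]$. This sequence is $\eta$-consistent.

At the finitely many times $t=\lfloor j\iota n\rfloor<\lfloor\eta n\rfloor$, the single-block case gives $H(\pi_t)\ge(t/n)^{3/2}-\iota$. Proposition 2.3(ii) extends both bounds to all intermediate times, with loss $O(\sqrt\iota)$. Choose $\iota$ small in terms of $\Delta$. ∎

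## 4 Hardness results via forbidden structures

Both subsections use the following fact about Riemann sums, proved in Appendix B.

**Lemma 4.1.** *Let $\tau>0$ and $r\in[0,1]$. Suppose $0=s_0\le\dots\le s_m=s$ and $\sum_k(s_k-s_{k-1}-\tau)_+\le r$.*

*(i) If $s=1$, then $V(s_0,\dots,s_m)\le\beta(\tau,r)$.*

*(ii) If $r=0$, then $V(s_0,\dots,s_m)\le\beta_cs^{3/2}+\tau^{3/2}/10$.*

### 4.1 Failure of algorithms with lookahead and recourse

*Proof of Theorem 1.1(ii), assuming Theorem 1.2.* In any schedule, a vertex of $P_k\setminus P_{k-1}$ arrives after $t_{k-1}$, is pending at $t_{k-1}$, or is revised. These sets are disjoint for different $k$, so
$$\sum_k\Big(\frac{|P_k\setminus P_{k-1}|}n-\tau-\frac2m\Big)_+\le r.$$
Lemma 4.1(i) gives $V(P)\le\beta(\tau+2/m,r)$. Choose $m$ so that this is less than $\beta(\tau,r)+\varepsilon/2$, and apply Theorem 1.2 with $\varepsilon/2$. ∎

#### 4.1.1 The forbidden structure

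A pair of matchings $A\subset S$ is *$\varepsilon$-excessive* for $G$ if
$$H(S)-H(A)\ge g(\mu(A),\mu(S))+\varepsilon.$$
Given $\varepsilon\in(0,\frac12]$ and $L\ge1$, put
$$K=\lceil2(L+3)/\varepsilon\rceil,\qquad\rho=\varepsilon^2/(2K^2).\tag{4.1}$$
A *$(K,t)$-correlated instance* consists of graphs $G^1,\dots,G^K\sim\mathbf G(n,p)$ that coincide on $[t]$ and are otherwise independent.

**Definition (Forbidden structure).** Pairs of matchings $A^u\subset S^u$, $u\in[K]$, form a *forbidden structure* if:

1. $(A^u,S^u)$ is $\varepsilon$-excessive for $G^u$, for every $u$;
2. $\mu(A^1\cup\dots\cup A^K)\le L$;
3. for $u\ne v$, at most $\rho n$ entries of $(S^u\setminus A^u)\cap S^v$ have their row in $[t]$.

**Proposition 4.2.** *For fixed $\varepsilon,L$, large $n$ and every $t$, a $(K,t)$-correlated instance contains a forbidden structure with probability at most $e^{-N}$.*

*Proof.* Fix pairs satisfying conditions 2 and 3. Write $a_u=\mu(A^u)$, $s_u=\mu(S^u)$ and $w=|\bigcup_uS^u|$. Let $f_u$ be the test in (2.1) with
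$$\lambda_u=2/\sqrt{s_u+a_u+\varepsilon^2}\in[1,2/\varepsilon].$$
Superscripts on $\ell$ and $\Lambda$ indicate the graph used.

Put $z=\lambda_u\sqrt{s_u+a_u}/2$. Then $0\le1-z\le\varepsilon/\sqrt{s_u+a_u+\varepsilon^2}$, so $(s_u-a_u)(1-z)^2\le\varepsilon^2$. Condition 1 therefore implies
$$\Lambda^u(f_u)\ge\varepsilon+(s_u-a_u)(2z-z^2)\ge s_u-a_u+\varepsilon/2.$$
Since $w/n\le L+\sum_u(s_u-a_u)$, it also implies
$$\sum_u\Lambda^u(f_u)\ge w/n+3.\tag{4.2}$$

Split $f_u=f_u'+f_u''$, where $f_u'$ is the restriction to pairs with both rows in $[t]$. Then
$$\sum_u\ell^u(f_u)=\ell^1\Big(\sum_uf_u'\Big)+\sum_u\ell^u(f_u'').$$
The $K+1$ terms on the right are independent, and each comes from a test of bounded order. By condition 3, the supports of $f_u'$ and $f_v'$ share at most $\rho n^2$ pairs. Therefore
$$Q\Big(\sum_uf'_u\Big)+\sum_uQ(f_u'')\le\sum_uQ(f_u)+\frac{2K^2\rho}{\varepsilon^2}=\sum_uQ(f_u)+1.$$
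By Lemma 2.2, the event (4.2) has probability at most $n^{-w}e^{-(2-o(1))N}$. Sum over all choices of the pairs using (2.2). ∎

#### 4.1.2 Hardness of sequential algorithms

*Proof of Theorem 1.2.* It suffices to prove the bound for $H$, with $\mathsf G$ and the seed fixed and $\varepsilon\le1$. Put $\varepsilon_0=\varepsilon/(2m)$ and $\iota=(\varepsilon_0/3)^2$. Let $E$ be the event that the conclusion of Proposition 2.3(ii) holds and $H(\pi)>V(P)+\varepsilon$ for every schedule $P$. We must bound $\alpha=\mathbb P[E]$, which we may assume is positive.

Let $\widehat{\mathbb P}=\mathbb P[\,\cdot\mid E]$. For an entry $x$ and $0\le k<m$, define
$$q_k(x)=\widehat{\mathbb P}\big[x\in\pi\mid G[t_k]\big].$$
Note that $\sum_xq_k(x)=n$.

*Step 1: choosing a level of predictability.* Let $\gamma_0=1$. Given $\gamma_j$, let $K_j,\rho_j$ be defined by (4.1) with parameters $\varepsilon_0$ and $L_j=2m/\gamma_j$, and set
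$$\gamma_{j+1}=\min\Big\{\frac{\gamma_j}2,\ \frac{\rho_j}{2K_j^2}(2m)^{-K_j}\Big\}.$$
For each $k$, the sets $\{x\in\pi:\gamma_{j+1}\le q_k(x)<\gamma_j\}$ are disjoint as $j$ varies. Put $J=\lceil4m/\iota\rceil$. For some $j<J$ these sets, now denoted $I_k$, satisfy
$$\widehat{\mathbb E}\sum_{k<m}\mu(I_k)\le m/J\le\iota/4.\tag{4.3}$$
Fix this $j$, and write $K,\rho,L$ for $K_j,\rho_j,L_j$. These take finitely many possible values, determined by $m$ and $\varepsilon$.

*Step 2: finding an excessive increment.* For $k<m$ define the list
$$\mathcal L_k=\bigcup_{h\le k}\Big(\pi_{t_h}\cup\{x\in[t_h]\times[n]:q_h(x)\ge\gamma_j\}\Big).$$
It is determined by $G[t_k]$, and $\mu(\mathcal L_k)\le L$. Put $S_k=\pi\cap\mathcal L_k$ for $k<m$, and $S_m=\pi$. The domains of the $S_k$ form a schedule. So on $E$ some pair $(S_k,S_{k+1})$ is $2\varepsilon_0$-excessive.

By (4.3), all $\mu(I_k)$ are at most $\iota$ with $\widehat{\mathbb P}$-probability at least $3/4$. For each $k$, the event $\mathbb P[E\mid G[t_k]]<\alpha/(4m)$ has $\widehat{\mathbb P}$-probability at most $1/(4m)$. Hence, for some fixed $k$, the following event $B$ satisfies $\widehat{\mathbb P}[B]\ge1/(2m)$:
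$$(S_k,S_{k+1})\text{ is }2\varepsilon_0\text{-excessive},\qquad\mu(I_k)\le\iota,\qquad\mathbb P[E\mid G[t_k]]\ge\frac\alpha{4m}.$$

Set $A=S_k$ and $S=S_k\cup(S_{k+1}\setminus I_k)$. On $B\cap E$ we have $H(S)\ge H(S_{k+1})-\varepsilon_0$. Since $g$ increases in its second argument, $(A,S)$ is then $\varepsilon_0$-excessive.

An entry of $S\setminus A$ lies in neither $\mathcal L_k$ nor $I_k$. So, whether or not $B$ occurs,
$$q_k(x)<\gamma_{j+1}\qquad\text{for every }x\in S\setminus A\text{ with row in }[t_k].\tag{4.4}$$

*Step 3: constructing the forbidden structure.* Sample $G[t_k]$ from $\widehat{\mathbb P}$, and then sample $K$ independent completions from $\widehat{\mathbb P}[\,\cdot\mid G[t_k]]$. Let $(A^u,S^u)$ be the resulting pairs.

Condition 2 always holds, because every $A^u$ lies in the common list $\mathcal L_k$. By Jensen's inequality, all completions lie in $B$ with probability at least $(2m)^{-K}$, and then condition 1 holds with $\varepsilon_0$. By (4.4) and conditional independence, each count in condition 3 has mean at most $\gamma_{j+1}n$. Thus condition 3 fails with probability at most
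$$K^2\gamma_{j+1}/\rho\le\tfrac12(2m)^{-K}.$$
So with probability at least $\frac12(2m)^{-K}$, all completions lie in $B$ and a forbidden structure exists.

On this event, the density of our sample with respect to a $(K,t_k)$-correlated instance is
$$\alpha^{-1}\,\mathbb P[E\mid G[t_k]]^{1-K}\le(4m/\alpha)^K.$$
Proposition 4.2 gives $\frac12(2m)^{-K}\le(4m/\alpha)^Ke^{-N}$. Hence $\alpha\le16m^2e^{-N/K}$, which proves the theorem. ∎

### 4.2 Failure of consistent sequences via uncrossing

We prove a statement about paths of arbitrary length, along which vertices may also be unmatched. It shows that a path with small steps can get $\varepsilon$ ahead of the greedy value only by first falling order $\varepsilon^{3/2}$ behind it.

**Proposition 4.3.** *Fix $\eta\in(0,1]$ and $\Delta\ge0$, and put $\kappa=\eta/2+2\Delta^{2/3}$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cN}$. If matchings $\emptyset=S_0,S_1,\dots,S_T$ satisfy*
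$$\mu(S_t\setminus S_{t-1})\le\eta,\qquad\widetilde{\mathrm O}(S_t)/D\ge\beta_c\mu(S_t)^{3/2}-\Delta\qquad(1\le t\le T),$$
*then $\widetilde{\mathrm O}(S_t)/D\le\beta_c\mu(S_t)^{3/2}+\kappa$ for all $t$.*

Theorem 1.3(ii) follows by choosing $\Delta>0$ with $\beta-\Delta>\beta_c+\kappa$. We first construct the potential used in the proof.

**Lemma 4.4.** *Fix $\delta,\zeta\in(0,1)$ and $L\ge1$. For large $n$, with probability at least $1-e^{-\zeta N/2}$ there is a function $\Phi$ on subsets of $[n]^2$ with the following properties.*

*(a) $\delta\mu(W)-\zeta\le\Phi(W)\le(1+\delta)\mu(W)$ for all $W$.*

*(b) $\Phi(X\cup Y)+\Phi(X\cap Y)\le\Phi(X)+\Phi(Y)+\zeta$ whenever $\mu(X\cup Y)\le L$.*

*(c) For matchings $A\subset S$, with $a=\mu(A)$, $s=\mu(S)$ and $w=\frac12\sqrt{s+a+\delta^2}$,*
$$H(S)-H(A)\le w\big[(2+\delta)(s-a)+\Phi(A)-\Phi(S)+\zeta\big].$$

*Proof.* Let $R=\lceil2(L+1)/\zeta\rceil$, $M_0=\lceil2/\delta\rceil$ and $M_{j+1}=(M_j+1)^2$. Let $F_j(W)\ge0$ be the maximum of $\Lambda$ over tests of order $M_j$ whose cells lie in $W$. By Proposition 2.3(i), we may assume $F_j(W)\le\mu(W)+\zeta$ for all $W$ and all $j\le R$. Define
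$$F=\frac1R\sum_{j=0}^{R-1}F_j,\qquad F^+=\frac1R\sum_{j=1}^{R}F_j,\qquad\Phi=(1+\delta)\mu-F.$$
Property (a) is immediate. By telescoping, $F^+(W)\le F(W)+\zeta/2$ whenever $\mu(W)\le L$.

Let $f,f'$ be optimal for $F_j(X)$ and $F_j(Y)$. After refining cells, $f\vee f'$ and $f\wedge f'$ are tests of order $M_{j+1}$ with cells in $X\cup Y$ and $X\cap Y$, respectively. Comparing pair by pair,
$$\Lambda(f\vee f')+\Lambda(f\wedge f')=\Lambda(f)+\Lambda(f').$$
Averaging over $j$ gives $F^+(X\cup Y)+F^+(X\cap Y)\ge F(X)+F(Y)$, which yields (b).

For (c), add the test in (2.1), with $\lambda=1/w\le M_0$, to an optimal test for $F_j(A)$. The supports are disjoint, and two more cells suffice. Since $s+a\le4w^2$, we obtain
$$F^+(S)\ge F(A)+\frac{H(S)-H(A)}w-(s-a),$$
which rearranges to (c). ∎

*Proof of Proposition 4.3.* We have $\eta^{3/2}/10\le\kappa/5$ and $\frac12\beta_c\kappa^{3/2}\ge\frac16\eta^{3/2}+\frac43\Delta$. So we may fix $0<\delta<\min\{1,\kappa/2\}$ such that
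$$\frac{\eta^{3/2}}{10}+6\delta+\frac{\sqrt2+\delta}2\,\kappa<\kappa,\qquad\frac{\eta^{3/2}}{10}+6\delta-\frac{\beta_c}2(\kappa-2\delta)^{3/2}<-\Delta.\tag{4.5}$$
Put $L=(\kappa+1)/\delta+1$, $h_0=\lceil2L/\eta\rceil+2$ and $\zeta=\delta/h_0$. Take $\Phi$ from Lemma 4.4, and let $n$ be so large that $|H-\widetilde{\mathrm O}/D|\le\delta$. The rest of the proof is deterministic.

A *cover* of a matching $S$ is a chain of sets of entries $\emptyset=X_0\subset\dots\subset X_h$ with
$$S\subset X_h,\qquad\mu(X_i\setminus X_{i-1})\le\eta,\qquad\Phi(X_i)\le\kappa\quad\text{for all }i.$$
By (a), $\mu(X_h)\le L-1$. In a shortest cover, any two consecutive steps add more than $\eta n$ entries, so $h+1\le h_0$.

The empty matching has a cover. Suppose $S_{t-1}$ has one, take a shortest cover $(X_i)_{i\le h}$, and write $S=S_t$ and $s=\mu(S)$. We show that $S$ obeys the asserted bound and also has a cover.

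*Step 1: bounding the value.* Put
$$Y_i=X_i\cap S,\qquad U_i=X_i\cup S\qquad(0\le i\le h),\qquad z=\min_i\Phi(U_i).$$
Also put $Y_{h+1}=S$ and $s_i=\mu(Y_i)$. Since $S\setminus X_h\subset S_t\setminus S_{t-1}$, all increments of $(s_i)$ are at most $\eta$.

By (b), $\Phi(Y_i)-\Phi(S)\le\kappa-z+\zeta$ for $i\le h$. Also $\Phi(Y_i)\le s_i+\delta$ by (a), and $\Phi(S)=\Phi(U_0)\ge z$. Together these give
$$\Phi(Y_i)-\Phi(S)\le(s_i\wedge\kappa)-z+\delta.\tag{4.6}$$

Let $w_0=0$ and $w_i=\frac12\sqrt{s_{i-1}+s_i+\delta^2}$ for $i\ge1$. This sequence is nondecreasing and at most $(\sqrt2+\delta)/2\wedge1$. Sum (c) along the chain $(Y_i)$. Summation by parts gives
$$H(S)\le V(s_0,\dots,s_{h+1})+3\delta+\sum_{i=0}^h(w_{i+1}-w_i)\big(\Phi(Y_i)-\Phi(S)\big).$$
By Lemma 4.1(ii) and (4.6),
$$\frac{\widetilde{\mathrm O}(S)}D-\beta_cs^{3/2}\le\frac{\eta^{3/2}}{10}+5\delta+\sum_{i=0}^h(w_{i+1}-w_i)\big((s_i\wedge\kappa)-z\big).\tag{4.7}$$
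Since $z\ge-\delta$ by (a), the first inequality in (4.5) shows that this is at most $\kappa$, as asserted.

*Step 2: $z\le\kappa-\delta$.* Suppose otherwise. Then $s\ge\Phi(S)-\delta\ge\kappa-2\delta$. Summing by parts again and using (1.1),
$$\begin{aligned}\sum_{i=0}^h(w_{i+1}-w_i)(\kappa-s_i)_+&\ge\sum_{i=1}^{h+1}w_i\big(s_i\wedge\kappa-s_{i-1}\wedge\kappa\big)\\&\ge\frac12\sum_{i=1}^{h+1}g(s_{i-1}\wedge\kappa,s_i\wedge\kappa)\ \ge\ \frac{\beta_c}2(\kappa-2\delta)^{3/2}.\end{aligned}$$
As $(s_i\wedge\kappa)-z\le\delta-(\kappa-s_i)_+$, the second inequality in (4.5) makes the right side of (4.7) less than $-\Delta$. This contradicts the hypothesis on $S_t$.

*Step 3: uncrossing.* Choose $j$ minimizing $\Phi(U_j)-j\zeta$. Then $\Phi(U_j)\le z+h\zeta\le\kappa$. Consider the chain
$$X_0\cap U_j\subset X_1\cap U_j\subset\dots\subset X_h\cap U_j\subset U_j.$$
Its last set contains $S$, and each step adds at most $\eta n$ entries. For $i\le j$ we have $X_i\cap U_j=X_i$. For $i>j$ we have $X_i\cup U_j=U_i$ and $\Phi(U_i)\ge\Phi(U_j)+\zeta$, so (b) gives
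$$\Phi(X_i\cap U_j)\le\Phi(X_i)+\Phi(U_j)-\Phi(U_i)+\zeta\le\kappa.$$
Thus the chain is a cover of $S$. Its level is again $\kappa$, so no error accumulates along the path, and the induction is complete. ∎

## Appendix A Tail estimates

**(T1)** If $X$ is binomial or hypergeometric and $y>0$, then [JLR, Theorems 2.1 and 2.10]
$$\mathbb P[|X-\mathbb EX|\ge y]\le2\exp\Big(-\frac{y^2}{2(\mathbb EX+y)}\Big).$$

**(T2)** Let $\xi_i$ be independent Bernoulli$(p)$ variables, let the $c_i$ be uniformly bounded, and let $\theta=o(1)$. Then
$$\mathbb Ee^{\theta\sum c_i(\xi_i-p)}\le\exp\Big(p\sum(e^{\theta c_i}-1-\theta c_i)\Big)=\exp\Big(\big(\tfrac12+o(1)\big)p\theta^2\sum c_i^2\Big).$$
In particular, for $0<y\ll p\sum c_i^2$, the probability that $\sum c_i(\xi_i-p)\ge y$ is at most $\exp\big(-(1+o(1))y^2/(2p\sum c_i^2)\big)$.

**(T3)** If $p\to0$ and $\sqrt{kp}\ll y\ll kp$, then
$$\mathbb P[\mathbf B(k,p)\ge kp+y]=\exp\Big(-(1+o(1))\frac{y^2}{2kp}\Big).$$
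The upper bound is (T1). The lower bound follows from Slud's inequality [S]: for $p\le1/4$ and integers $j\in[kp,k(1-p)]$, the probability $\mathbb P[\mathbf B(k,p)\ge j]$ is at least the corresponding tail of the normal law with the same mean and variance.

**(T4)** Let $\xi$ be a random subset of a finite set, with independent coordinates. Let $\mathcal W$ be a family of sets of size at most $b$. For $y>0$,
$$\mathbb P[\xi\supset W\text{ for some }W\in\mathcal W]\cdot\mathbb P[|W\setminus\xi|\ge y\text{ for all }W\in\mathcal W]\le e^{-y^2/(4b)}.$$
This is Talagrand's inequality [AS, Chapter 7], since every point of the first event has convex distance at least $y/\sqrt b$ from the second.

## Appendix B Complementary proofs

### B.1 Proof of Lemma 2.1

By (T1), a fixed set violates (A1) with probability at most $e^{-(9-o(1))N}$. There are $2^n$ sets.

For (A2), fix $\sigma,\sigma'$. At most $n$ pairs satisfy $(\sigma a,\sigma'b)=(b,a)$. Each other relevant product $\mathsf G_{ab}\mathsf G_{\sigma a,\sigma'b}$ is identically zero or involves two distinct edge variables. Each variable occurs in at most four products, so each product shares a variable with at most six others. The products can therefore be split into seven classes, each consisting of independent variables. By (T1), a class sums to more than $2n^2p^2$ with probability at most $2e^{-n^2p^2/4}$. Since $n^2p^2\gg N$, a union bound over $\sigma,\sigma'$ finishes the proof. ∎

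### B.2 Proof of Lemma 4.1

Assume $s>0$. Consider adjacent intervals of lengths $x<y$, the first starting at $a$, and put $M=2a+x+y$. Exchanging them changes $V$ by
$$2xy\Big(\frac1{\sqrt{M+y}+\sqrt{M-y}}-\frac1{\sqrt{M+x}+\sqrt{M-x}}\Big)\ge0.$$
Exchanges preserve the hypothesis, so we may assume that the lengths are nonincreasing.

Write $\phi(x)=\sqrt{2x}$. If the intervals on the left and right of $s_k$ have lengths $2u\ge2v$, then
$$\frac{\partial V}{\partial s_k}=\int_0^uy\,|\phi''(s_k-y)|\,dy-\int_0^vy\,|\phi''(s_k+y)|\,dy\ge0,$$
because $|\phi''|$ decreases. The hypothesis gives $s_k\le s_k^*:=(r+k\tau)\wedge s$ for $k\ge1$; put $s_0^*=0$. Both sequences have nonincreasing increments, and so does every sequence on the segment between them. Hence $V(s_0,\dots,s_m)\le V(s_0^*,\dots,s_m^*)$, which proves (i).

For (ii), let $\Gamma(a,b)=g(a,b)-\int_a^b\phi$. We have $\Gamma(0,b)=(1-\beta_c)b^{3/2}$. For $a>0$, the error bound for the midpoint rule gives $\Gamma(a,b)\le(b-a)^3(2a)^{-3/2}/24$. Summing over the intervals of $s^*$,
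$$V-\beta_cs^{3/2}\le\tau^{3/2}\Big(1-\beta_c+\frac1{24}\sum_{k\ge1}(2k)^{-3/2}\Big)<\frac{\tau^{3/2}}{10}.\qquad∎$$
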